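# No algorithm always recovers the weak limit of the extragradient method in norm: an exact trade-off in Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern-type modifications make the extragradient method converge strongly, but they replace its weak limit $u_\infty$ by the solution nearest to the starting point. We show that some change of limit is unavoidable in an infinite-dimensional separable Hilbert space, and we determine its worst-case size. Let $R$ be the distance from the starting point to the solution set. Consider algorithms that use finitely many exact function values, gradients and proximal steps per output, and that succeed with probability at least a fixed $q>1/2$. On equilibrium problems arising from smooth convex minimization, such an algorithm can guarantee asymptotic distance at most $aR$ from $u_\infty$ and asymptotic radius at most $bR$ if and only if $a\ge1/2$ and $a+b\ge1$. In this sense Halpern's method is optimal among strongly convergent algorithms, and the midpoint of the extragradient and Halpern iterates is optimal among all algorithms. If $\limsup\|u_n-u_\infty\|$ is known to lie in $[d_-,d_+]$, the same law holds with $\sqrt{d_+^2-d_-^2}$ in place of $R$, and an explicit averaging of the iterates attains it. The same laws hold for FISTA and for every deterministic Fejér monotone method that converges weakly to a solution.

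**Keywords:** Equilibrium problem, extragradient method, Halpern iteration, strong convergence, oracle lower bound, nonlinear ergodic theorem.

**2020 MSC:** 47J25, 47H09, 65K15, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* is to

$$\text{find } u^*\in C \text{ with } f(u^*,y)\ge0 \text{ for all } y\in C. \tag{EP}$$

We write $S$ for its solution set. Convex minimization, variational inequalities and fixed point problems are special cases.

The extragradient method of Tran, Muu and Nguyen [24] starts from $u_0\in C$ and computes

$$\begin{cases} y_n=\arg\min_{y\in C}\{\zeta f(u_n,y)+\tfrac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in C}\{\zeta f(y_n,y)+\tfrac12\|u_n-y\|^2\}.\end{cases} \tag{1.1}$$

Hieu, Quy and Vy [17] gave a version with self-adaptive steps. Under standard hypotheses both versions converge weakly to a solution $u_\infty$.

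Muangchoo [20] asked how the self-adaptive method can be modified to converge strongly. Following Halpern [15] and Hieu [16], that paper uses

$$h_0=u_0,\qquad h_{n+1}=\alpha_nu_0+(1-\alpha_n)E_n(h_n), \tag{1.2}$$

where $E_n$ is a subgradient extragradient step. The limit of (1.2) is the projection $P_Su_0$, which in general differs from $u_\infty$. Hybrid projection methods [23] and the weak-to-strong principle of Bauschke and Combettes [2] make the same substitution. They produce a strongly convergent sequence, but not one that approximates the answer of the original method.

Weak convergence can indeed fail to be strong [12, 14, 18]. Recent examples show this for Cesàro means of firmly nonexpansive iterates [5], for the Douglas–Rachford algorithm with normal cones [9] and for FISTA [11]. These examples concern specified schemes. On the other hand, Mazur's lemma says that suitable convex combinations of the $u_n$ always converge to $u_\infty$ in norm. This leads to the following question:

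*"Can the extragradient method be made strongly convergent without changing its limit? If not, how much must the limit change?"*

We answer both parts for infinite-dimensional separable spaces, in an exact oracle model that allows randomization. Our contributions are as follows.

- No algorithm always converges in norm to $u_\infty$, even for smooth convex minimization problems whose solution set is a point or a ray. We find the exact worst-case trade-off between staying near $u_\infty$ and converging (Theorem 3.4).
- The missing information is a single number, the *defect* $d=\limsup\|u_n-u_\infty\|$. Given $d$, an explicit averaging rule recovers the limit of any weakly convergent sequence in norm. Given only bounds on $d$, the same rule yields optimal guarantees (Theorem 3.3).
- For a Fejér monotone method, the limit can be recovered on a class of problems exactly when the defect can be approximated on that class (Theorem 3.5).
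- An algorithm that always converges strongly must miss the extragradient limit even on some problem where (1.1) itself converges strongly (Corollary 4.2). No adaptive summation rule makes Baillon's ergodic theorem strong (Corollary 4.3).

Several ingredients are classical. The slowly turning cones are modelled on Hundal [18], the resisting oracle comes from Nemirovski and Yudin [21], and the diagonal argument is of the kind used by Gold [13]. Edelstein [10] used Chebyshev centres of the tails of a sequence. Kreuzer [19] showed that weak cluster points of general computable sequences in $\ell^2$ require two Turing jumps. Our lower bound is different in kind: it allows unlimited computation and direct access to the problem generating the sequence, and its constants are exact.

Section 2 fixes the model. Section 3 contains the main theorems and Section 4 their applications. Section 5 gives an elementary problem with positive defect.

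## 2. Preliminaries

From now on $H$ is separable and infinite-dimensional, and $u_0\in H$ and $L>0$ are fixed. The usual hypotheses on (EP) are:

- **(Φ1)** $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;
- **(Φ2)** $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $H$, with $c_1,c_2>0$;
- **(Φ3)** $f(\cdot,y)$ is sequentially weakly upper semicontinuous;
- **(Φ4)** $f(x,\cdot)$ is convex and subdifferentiable on $H$.

Let $\mathcal G$ be the class of convex functions $g:H\to\mathbb R$ that have an $L$-Lipschitz gradient and a nonempty set $S$ of minimizers. Each $g\in\mathcal G$ gives two instances of (EP) on $C=H$ with solution set $S$:

$$f_1(x,y)=g(y)-g(x),\qquad f_2(x,y)=\langle\nabla g(x),y-x\rangle .$$

The bifunction $f_1$ satisfies (Φ1)–(Φ4) for all $c_1,c_2>0$.

**Definition 2.1.** In round $n=0,1,\dots$ an *algorithm* produces an output $p_n\in H$ and a query $(x_n,\zeta_n)\in H\times(0,\infty)$. It then receives the exact answer

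$$g(x_n),\qquad \nabla g(x_n),\qquad \operatorname{prox}_{\zeta_ng}(x_n).$$

The output and the query are arbitrary functions of the earlier answers. In a *randomized* algorithm they are measurable functions of those answers and a random seed.

A procedure that needs several queries per output repeats its last output in the meantime. Two algorithms can be run together by alternating their queries. Neither operation changes the asymptotic quantities below.

**Definition 2.2.** An *unanchored method* is a deterministic algorithm whose outputs $u_0,u_1,\dots$ start at the given point and satisfy, for every $g\in\mathcal G$:

- **(U1)** $\|u_n-z\|\le\|u_0-z\|$ for all $z\in S$;
- **(U2)** $\langle u_{n+1}-u_n,v\rangle\ge0$ whenever $S+\mathbb R_+v\subset S$;
- **(U3)** $u_n\rightharpoonup u_\infty$ for some $u_\infty\in S$.

A method is *Fejér monotone* if $\|u_{n+1}-z\|\le\|u_n-z\|$ for all $z\in S$. This implies (U1). It also implies (U2): use the point $z+\lambda v$ and let $\lambda\to\infty$.

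**Example 2.3.** The following are unanchored methods.

(a) Method (1.1) for $f_1$, with any $\zeta>0$. This is the proximal point method [22].

(b) Method (1.1) for $f_2$ with $\zeta<1/L$, and gradient descent with a constant step below $2/L$. Both are Fejér monotone and weakly convergent [3, 8].

(c) The self-adaptive method of [17], with parameter $\mu\in(0,1)$. Its step stays constant for $f_1$, and also for $f_2$ if $\zeta_0\le\mu/L$.

(d) FISTA with step $1/L$. Its iterates are convex combinations of auxiliary points that the energy inequality of [6] keeps within distance $\|u_0-z\|$ of each $z\in S$. This gives (U1). Its increments are nonnegative combinations of negative gradients, and $\langle\nabla g(y),v\rangle\le0$ for every $v$ as in (U2). Property (U3) is proved in [7]; see also [4].

Given a weakly convergent sequence $u_n\rightharpoonup u_\infty$ and another sequence $(p_n)$, put

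$$d=\limsup_n\|u_n-u_\infty\|,\qquad \operatorname{err}=\limsup_n\|p_n-u_\infty\|,\qquad \operatorname{osc}=\inf_{c\in H}\limsup_n\|p_n-c\| .$$

Thus $\operatorname{osc}\le\operatorname{err}$, and $\operatorname{osc}=0$ exactly when $(p_n)$ converges in norm. Expanding the square gives Opial's identity

$$\limsup_n\|u_n-c\|^2=d^2+\|c-u_\infty\|^2\qquad(c\in H). \tag{2.1}$$

With $R=\operatorname{dist}(u_0,S)$, property (U1) therefore implies

$$d^2+\|P_Su_0-u_\infty\|^2\le R^2. \tag{2.2}$$

For a nonempty bounded set $A$, let $c(A)$ and $r(A)$ be the centre and radius of the smallest closed ball containing $A$.

**Lemma 2.4.** *The centre $c(A)$ lies in the closed convex hull of $A$, and*

$$r(A)^2+\|y-c(A)\|^2\le\sup_{x\in A}\|x-y\|^2\qquad(y\in H). \tag{2.3}$$

*If $A\subset B$, then $\|c(A)-c(B)\|^2\le r(B)^2-r(A)^2$. If $A$ and $B$ are at Hausdorff distance $h$, then $|r(A)-r(B)|\le h$ and $\|c(A)-c(B)\|^2\le4h(r(A)+h)$.*

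*Proof.* The right side of (2.3) is $\|y\|^2$ plus a continuous convex function of $y$. It therefore has a unique minimizer, and (2.3) holds. Projecting $y$ onto the closed convex hull does not increase it. The bound on the radii is immediate, and the bounds on the centres follow by taking $y=c(B)$. ∎

**Lemma 2.5** ([3]). *Let $\psi:H\to\mathbb R$ be continuous and convex, with a minimizer. Its envelope $g(x)=\min_y\{\psi(y)+\frac L2\|x-y\|^2\}$ belongs to $\mathcal G$ and has the same minimizers. With $y=\operatorname{prox}_{\psi/L}(x)$ and $y'=\operatorname{prox}_{(\zeta+1/L)\psi}(x)$,*

$$g(x)=\psi(y)+\tfrac L2\|x-y\|^2,\qquad \nabla g(x)=L(x-y),\qquad \operatorname{prox}_{\zeta g}(x)=x+\tfrac{L\zeta}{1+L\zeta}(y'-x).$$

We call $y$ and $y'$ the *witnesses* of the query $(x,\zeta)$ for $\psi$.

**Lemma 2.6** ([25]). *Let $T:H\to H$ be nonexpansive with a fixed point. Then the sequence $h_0=u_0$, $h_{n+1}=\frac1{n+2}u_0+\frac{n+1}{n+2}Th_n$ converges in norm to $P_{\operatorname{Fix}T}u_0$.*

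For $g\in\mathcal G$ we take $T=\operatorname{prox}_g$ and call $(h_n)$ the *Halpern sequence*. It is (1.2) for the bifunction $f_1$.

## 3. Main results

We begin with the averaging rule. It follows the iterates backwards for as long as they fit into a ball of prescribed radius, and returns the centre.

**Algorithm 1** (averaging with prescribed radii)

- **STEP 0:** Take a sequence $(u_n)$ and radii $t_n\ge0$. Interpolate the $u_n$ linearly to a path $u(\tau)$, $\tau\ge0$, and write $u[\tau,n]$ for the image of $[\tau,n]$.
- **STEP 1:** Compute $\tau_n=\min\{\tau\in[0,n]:r(u[\tau,n])\le t_n\}$.
- **STEP 2:** Output $\bar u_n=c(u[\tau_n,n])$, increase $n$ by one and return to STEP 1.

**Remark 3.1.** The radius $r(u[\tau,n])$ is continuous in $\tau$ and vanishes at $\tau=n$. Hence $\tau_n$ exists, and $r(u[\tau_n,n])=t_n$ whenever $\tau_n>0$. The output is a convex combination of the $u_k$ with $\lfloor\tau_n\rfloor\le k\le n$. If $t_n$ is constant, then $\tau_n$ is nondecreasing.

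**Proposition 3.2.** *Let $u_n\rightharpoonup u_\infty$ be any weakly convergent sequence, with defect $d$.*

*(a) If $t_n\equiv t\ge d$, then $\bar u_n$ converges in norm to a point $c$ with $\|c-u_\infty\|^2\le t^2-d^2$.*

*(b) If $t_n\equiv t\le d$, then $\bar u_n\rightharpoonup u_\infty$ and $\limsup\|\bar u_n-u_\infty\|^2\le d^2-t^2$.*

*(c) If $t_n\to d$, then $\bar u_n\to u_\infty$ in norm.*

*Proof.* Suppose that $t_n\to t$, and consider a subsequence along which $\tau_n$ has a limit $\tau\in[0,\infty]$.

**Case 1:** $\tau<\infty$. The sets $u[\tau,n]$ increase with $n$ and are uniformly bounded. By Lemma 2.4 their centres form a Cauchy sequence, with some limit $c$. The path is Lipschitz, so the Hausdorff distance between $u[\tau,n]$ and $u[\tau_n,n]$ tends to zero along the subsequence. Hence $\bar u_n\to c$ along it. For fixed $k>\tau$ we eventually have $\|u_k-\bar u_n\|\le t_n$, so $\|u_k-c\|\le t$. Now (2.1) gives

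$$d^2+\|c-u_\infty\|^2\le t^2 .$$

**Case 2:** $\tau=\infty$. By Remark 3.1, $\bar u_n\rightharpoonup u_\infty$ along the subsequence, and eventually $r(u[\tau_n,n])=t_n$. Taking $y=u_\infty$ in (2.3) gives

$$t_n^2+\|\bar u_n-u_\infty\|^2\le\sup_{k\ge\lfloor\tau_n\rfloor}\|u_k-u_\infty\|^2\longrightarrow d^2 .$$

If $t=d$, both cases give norm convergence to $u_\infty$. Every subsequence has a further subsequence of one of the two kinds, so (c) follows, together with (a) and (b) for $t=d$. For constant $t\neq d$, monotonicity of $\tau_n$ puts the whole sequence in one case. It must be Case 1 if $t>d$ and Case 2 if $t<d$. ∎

In the next three theorems an unanchored method is fixed, and $u_\infty$ and $d$ refer to its iterates on the problem at hand.

**Theorem 3.3.** *Let $0\le d_-\le d_+<\infty$ and $\Delta=\sqrt{d_+^2-d_-^2}$. For $a,b\ge0$ and $q\in(1/2,1]$, the following are equivalent.*

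*(i) $a\ge\Delta/2$ and $a+b\ge\Delta$.*

*(ii) There is a rule assigning to $u_0,\dots,u_n$ a convex combination $p_n$ of these points, such that $\operatorname{err}\le a$ and $\operatorname{osc}\le b$ for every weakly convergent sequence with defect in $[d_-,d_+]$.*

*(iii) There is a randomized algorithm that achieves $\operatorname{err}\le a$ and $\operatorname{osc}\le b$ with probability at least $q$ on each $g\in\mathcal G$ for which $S$ is a point or a ray and $d_-\le d\le R\le d_+$.*

Thus access to the problem, together with randomization, gives no better guarantee than averaging the iterates.

**Theorem 3.4.** *Let $a,b\ge0$ and $q\in(1/2,1]$. Some randomized algorithm achieves $\operatorname{err}\le aR$ and $\operatorname{osc}\le bR$ with probability at least $q$ on each $g\in\mathcal G$ if and only if*

$$a\ge\tfrac12\qquad\text{and}\qquad a+b\ge1 .$$

*In that case $p_n=\theta u_n+(1-\theta)h_n$ achieves both bounds, where $\theta=\min\{b,1/2\}$ and $(h_n)$ is the Halpern sequence.*

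**Theorem 3.5.** *Suppose that the method is Fejér monotone, and let $\mathcal P\subset\mathcal G$. Some deterministic algorithm converges in norm to $u_\infty$ on every problem in $\mathcal P$ if and only if some deterministic algorithm with real outputs converges to $d$ on every problem in $\mathcal P$.*

The lower bounds need two lemmas. Fix a randomized algorithm, numbers $\eta,\varepsilon\in(0,1)$, and an orthonormal basis $(e_i)_{i\ge0}$. A *plan* is a decreasing sequence $Z=(Z_n)_{n\ge0}$ of nonempty closed convex cones in $e_0^\perp$. The first lemma realizes any plan by a single problem, in such a way that future cones are almost invisible.

**Lemma 3.6.** *To each plan $Z$ one can assign a function $g^Z\in\mathcal G$ and random vectors $\hat p_n^Z$ with the following properties. Here $u_n^Z$ and $p_n^Z$ are the outputs of the method and the algorithm on $g^Z$.*

*(a) The solution set is $\bigcap_nZ_n+s^Ze_0$, for some $|s^Z|\le\eta$.*

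*(b) Both $u_n^Z$ and $\hat p_n^Z$ depend only on $Z_0,\dots,Z_{n-1}$.*

*(c) With probability at least $1-\varepsilon$, we have $p_n^Z=\hat p_n^Z$ for all $n$.*

*(d) $\langle u_{n+1}^Z-u_n^Z,z\rangle\ge0$ for all $z\in Z_n$.*

*Proof.* We first define an *ideal run* of the method and the algorithm, in which the function used to answer queries changes from round to round. Put $I_{-1}=[-\eta,\eta]$, $\delta_0=1$ and $\varepsilon_n=2^{-n-2}\varepsilon$.

Suppose that the rounds before $n$ are complete and that $I_{n-1}$ and $\delta_n$ have been chosen. The earlier answers determine the method's query point $x_n'$, the algorithm's random query point $x_n$, and both outputs. Call the algorithm's output $\hat p_n^Z$.

Choose a nondegenerate closed interval $I_n\subset I_{n-1}$, at most half as long, such that

$$\langle x_n',e_0\rangle\notin I_n,\qquad \mathbb P(\langle x_n,e_0\rangle\in I_n)\le\varepsilon_n .$$

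One of sufficiently many disjoint subintervals will do. Set

$$K_n=Z_n+I_ne_0,\qquad \psi_n=\max_{i\le n}\delta_i\operatorname{dist}(\cdot,K_i)^2,$$

and answer both queries using the envelope of $\psi_n$.

The function $\psi_n$ vanishes exactly on $K_n$. Since $0\le\psi_n\le\operatorname{dist}(\cdot,K_n)^2$, its only subgradient at a point of $K_n$ is zero. A proximal point of $x$ can therefore lie in $K_n$ only if it equals $x$. So both witnesses $y$ of a query outside $K_n$ have $\psi_n(y)>0$.

Choose $\delta_{n+1}\in(0,\delta_n]$ so small that

$$\delta_{n+1}(1+\|y\|)^2<\psi_n(y) \tag{3.1}$$

holds for both witnesses of the method's query and, with probability at least $1-2\varepsilon_n$, for both witnesses of the algorithm's query. The choices of $I_n$ and $\delta_{n+1}$ are nonrandom. We make them by a fixed rule, so that they depend only on $Z_0,\dots,Z_n$.

Let $s^Z$ be the common point of the intervals, put $\psi=\sup_n\psi_n$, and let $g^Z$ be the envelope of $\psi$. The function $\psi$ is convex and satisfies $0\le\psi(x)\le\|x-s^Ze_0\|^2$, so it is continuous. It vanishes exactly on $\bigcap K_n$. This proves (a).

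Every $K_i$ contains $s^Ze_0$. Hence, for $i>n$ and all $x$,

$$\delta_i\operatorname{dist}(x,K_i)^2\le\delta_{n+1}(1+\|x\|)^2 .$$

If (3.1) holds at a witness $y$, it follows that $\psi=\psi_n$ near $y$. A local minimizer of a convex function is global, so $y$ is also the corresponding witness for $\psi$. By Lemma 2.5, the ideal answer is then the true answer for $g^Z$.

By induction, the ideal run of the method is its true run. The same holds for the algorithm outside an event of probability at most $\sum2\varepsilon_n=\varepsilon$. This proves (b) and (c).

For (d), replace the plan by $Z_0,\dots,Z_n,Z_n,Z_n,\dots$. By (b), this changes neither $u_n^Z$ nor $u_{n+1}^Z$. The new solution set is a translate of $Z_n$, so (U2) applies. ∎

The second lemma steers two components of the iterates independently. Let $\Sigma$ be the set of sequences $\sigma=(\sigma_j)_{j\ge1}$ of letters $1$ and $2$ that contain infinitely many $1$'s.

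**Lemma 3.7.** *Suppose that $u_0=\rho_1e_1+\rho_2e_2$ with $\rho_1,\rho_2\ge0$, and put $B=(\rho_1^2+\rho_2^2+\eta^2)^{1/2}$. To each $\sigma\in\Sigma$ one can assign a plan, and hence a problem $g^\sigma$, such that:*

*(a) the first $j$ letters of $\sigma$ determine the first $j$ cones;*

*(b) $\rho_1-\eta\le d\le R\le B$;*

*(c) if $\sigma$ contains infinitely many $2$'s, then $S$ is a point;*

*(d) if the last $2$ of $\sigma$ is in position $j$, then $S$ is a ray and $\langle u_\infty,e_{j+2}\rangle\ge\rho_2-\eta$.*

*Proof.* For every plan we have $s^Ze_0\in S$. By (U1) and (2.2),

$$d\le R\le B,\qquad |\langle u_n,z\rangle|\le B\quad\text{for unit vectors } z\perp e_0. \tag{3.2}$$

Let $T_k$ be the closed span of $\{e_i:i\ge k\}$. We maintain two basis vectors, called *arms*, starting with $v_1^0=e_1$ and $v_2^0=e_2$. In turn $j$, arm number $\sigma_j$ is replaced by $e_{j+2}$ and the other arm is kept. Write $v_1^j,v_2^j$ for the arms after turn $j$, and put

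$$W_j=\mathbb R_+v_1^j+\mathbb R_+v_2^j+T_{j+3}.$$

We describe the cones appended to the plan in turn $j$. Let $v$ be the arm being replaced, let $w$ be the other arm, and let $e=e_{j+2}$. For $0\le\gamma\le\pi/2$ define

$$z(\gamma)=(\cos\gamma)v+(\sin\gamma)e,\qquad Y(\gamma)=\mathbb R_+w+\mathbb R_+z(\gamma)+\mathbb R_+e+T_{j+3}.$$

These closed cones decrease as $\gamma$ increases, with $Y(0)\subset W_{j-1}$ and $Y(\pi/2)=W_j$. The derivative $z'(\gamma)=-(\sin\gamma)v+(\cos\gamma)e$ has nonnegative inner product with every element of $Y(\gamma)$.

Choose an integer $N\ge1$ so large that $\beta=\pi/(2N)$ satisfies

$$N(1+B/2)\beta^2\le2^{-j}\eta .$$

For $\gamma=0,\beta,\dots,(N-1)\beta$ in succession, append $Y(\gamma)$ at least once. Keep appending it until the newest iterate $u$ satisfies

$$\langle u,z'(\gamma)\rangle\ge-\beta. \tag{3.3}$$

The newest iterate is well defined by Lemma 3.6(b). The wait is finite. Otherwise we would obtain an eventually constant plan, and (U3) would give a weak limit in $Y(\gamma)+\mathbb Re_0$, contradicting the permanent failure of (3.3). Each turn appends at least one cone, which proves (a).

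While $Y(\gamma)$ is being appended, Lemma 3.6(d) shows that $\langle u_n,w\rangle$ and $\langle u_n,z(\gamma)\rangle$ do not decrease. When (3.3) is reached, (3.2) gives

$$\begin{aligned}\langle u,z(\gamma+\beta)\rangle&=\cos\beta\,\langle u,z(\gamma)\rangle+\sin\beta\,\langle u,z'(\gamma)\rangle\\&\ge\langle u,z(\gamma)\rangle-(1+B/2)\beta^2 .\end{aligned}$$

So the component along the moving arm loses at most $2^{-j}\eta$ in turn $j$, and the component along the other arm loses nothing. If $u_{n_j}$ is the iterate at the end of turn $j$, then

$$\langle u_{n_j},v_i^j\rangle\ge\rho_i-\eta\qquad(i=1,2). \tag{3.4}$$

Arm $1$ is replaced infinitely often, so $v_1^j\rightharpoonup0$. Hence

$$d\ge\limsup_j\langle u_{n_j}-u_\infty,v_1^j\rangle\ge\rho_1-\eta,$$

which completes (b).

The intersection of the plan equals $\bigcap_jW_j$. It is $\{0\}$ if arm $2$ is also replaced infinitely often. If arm $2$ is last replaced in turn $j$, it is $\mathbb R_+e_{j+2}$. In that case, passing to the weak limit in (3.4) for arm $2$ gives the inequality in (d). ∎

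*Proof of Theorem 3.3.* **(i) ⇒ (ii).** Let $\bar u_n^-$ and $\bar u_n^+$ be the outputs of Algorithm 1 with constant radii $d_-$ and $d_+$. Put $\theta=\min\{b/\Delta,1/2\}$, or $\theta=0$ if $\Delta=0$, and define

$$p_n=\theta\bar u_n^-+(1-\theta)\bar u_n^+ .$$

By Proposition 3.2, $\bar u_n^-\rightharpoonup u_\infty$ and $\bar u_n^+$ converges in norm. The cross term in $\|p_n-u_\infty\|^2$ therefore tends to zero, and

$$\operatorname{err}^2\le\theta^2(d^2-d_-^2)+(1-\theta)^2(d_+^2-d^2)\le(1-\theta)^2\Delta^2\le a^2 .$$

Taking the weak limit of $(p_n)$ as the centre gives $\operatorname{osc}\le\theta\sqrt{d^2-d_-^2}\le b$.

**(ii) ⇒ (iii).** Run the method and apply the rule to its iterates.

**(iii) ⇒ (i).** We may assume that $\Delta>0$. Fix $0<\varepsilon<(2q-1)/3$ and a small $\eta>0$. Put $\rho_1=d_-+\eta$ if $d_->0$, and $\rho_1=0$ otherwise. Define $\rho_2>0$ by

$$\rho_1^2+\rho_2^2+\eta^2=d_+^2 .$$

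Then $\rho_2\to\Delta$ as $\eta\to0$. The class $\mathcal G$ and Definitions 2.1 and 2.2 are invariant under translation, so we may place the origin so that $u_0=\rho_1e_1+\rho_2e_2$. By Lemma 3.7, every $g^\sigma$ is one of the problems covered by (iii).

We construct finite words $\omega_0,\omega_1,\dots$, each ending in $2$, starting with $\omega_0=2$. Given $\omega_k$, let $w_k=e_{|\omega_k|+2}$, where $|\omega_k|$ is its length, and consider

$$\sigma^k=\omega_k111\cdots .$$

On $g^{\sigma^k}$ we have $\langle u_\infty,w_k\rangle\ge\rho_2-\eta$. Since $\operatorname{err}\le a$ with probability at least $q$, there is $m_k>k$ such that

$$\mathbb P(\|p_{m_k}-u_\infty\|\le a+\eta)\ge q-\varepsilon$$

on this problem. By Lemma 3.6(c),

$$\mathbb P\big(\langle\hat p_{m_k},w_k\rangle\ge\rho_2-a-2\eta\big)\ge q-2\varepsilon. \tag{3.5}$$

Form $\omega_{k+1}$ by appending to $\omega_k$ a block of $m_k$ letters $1$, followed by one letter $2$.

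Let $\sigma$ be the infinite word extending all the $\omega_k$. It agrees with $\sigma^k$ in its first $m_k$ letters. By Lemmas 3.7(a) and 3.6(b), the estimate (3.5) holds for $\sigma$ for every $k$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $q-2\varepsilon$. Applying Lemma 3.6(c) again, the true outputs on $g^\sigma$ satisfy

$$\langle p_{m_k},w_k\rangle\ge\rho_2-a-2\eta\quad\text{for infinitely many } k$$

with probability at least $q-3\varepsilon>1-q$.

The $w_k$ are orthonormal, so $\langle c,w_k\rangle\to0$ for every $c\in H$. On this event, therefore,

$$\operatorname{osc}\ge\rho_2-a-2\eta. \tag{3.6}$$

The event meets the success event for $g^\sigma$, on which $\operatorname{osc}\le\min\{a,b\}$. Letting $\eta\to0$ gives $a+\min\{a,b\}\ge\Delta$, which is (i). ∎

*Proof of Theorem 3.4.* Necessity follows from Theorem 3.3 with $d_-=0$ and $d_+=1$. For sufficiency, use $u_n\rightharpoonup u_\infty$, $h_n\to P_Su_0$ and (2.2). They give

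$$\operatorname{err}^2\le\theta^2d^2+(1-\theta)^2(R^2-d^2)\le(1-\theta)^2R^2,\qquad \operatorname{osc}\le\theta d\le\theta R. \tag{3.7}$$

Finally, $1-\theta\le a$ and $\theta\le b$. ∎

*Proof of Theorem 3.5.* Fejér monotonicity gives $\|u_n-u_\infty\|\to d$. If $p_n\to u_\infty$ in norm, then $\|u_n-p_n\|\to d$. Conversely, if real outputs $t_n$ tend to $d$, run Algorithm 1 with radii $|t_n|$ and apply Proposition 3.2(c). ∎

**Remark 3.8.** Three features of the lower bound are necessary.

(a) Points and lines would not suffice as solution sets. If $S$ is affine, (U2) forces $u_\infty=P_Su_0$, which the Halpern sequence recovers.

(b) The condition $q>1/2$ cannot be relaxed. Split $[d_-^2,d_+^2]$ into equal halves and guess with a fair coin which contains $d^2$. This achieves $\operatorname{err}\le\Delta/(2\sqrt2)$ with probability at least $1/2$.

(c) Two successive limits do recover $u_\infty$ for a Fejér monotone method. Halpern's iteration started at $u_m$ converges to $P_Su_m$, and $P_Su_m\to u_\infty$ in norm [3, Chapter 5]. Theorem 3.4 shows that no rule for choosing restarts merges these limits on all problems.

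## 4. Applications

We first return to pseudo-monotone equilibrium problems. Assume (Φ1)–(Φ4), $S\ne\emptyset$, $u_0\in C$ and $0<\zeta<\min\{1/(2c_1),1/(2c_2)\}$. It is known that (1.1) is then Fejér monotone and converges weakly to a point of $S$ [17, 24]. It is also known that (1.2), with constant step $\zeta$ and $\alpha_n=1/(n+2)$, converges in norm to $P_Su_0$ [16].

**Corollary 4.1.** *Under these assumptions, the sequences (1.1) and (1.2) satisfy*

$$\limsup_n\left\|\tfrac12(u_n+h_n)-u_\infty\right\|\le\tfrac12R,\qquad \lim_n\|h_n-u_\infty\|\le R .$$

*Consider algorithms that access $f$ through values, subgradients of $f(x,\cdot)$ and proximal subproblems over $C$. Over this class of problems, none improves the first constant, and none that always converges in norm improves the second.*

*Proof.* The derivations of (2.2) and (3.7) use only the convergence facts just recalled. For optimality, restrict to $f_1$ on $C=H$. Each permitted operation then takes finitely many queries of Definition 2.1, and Theorem 3.4 applies. ∎

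One might hope for a strongly convergent algorithm that agrees with the extragradient method at least when the latter already converges strongly. This is also impossible.

**Corollary 4.2.** *Fix one of the methods in Example 2.3 and let $0<\kappa<1$. Suppose that a deterministic algorithm converges in norm on every $g\in\mathcal G$ with a unique minimizer. Then there is $g\in\mathcal G$ with $R\le1$ such that:*

- *the method stays in a finite-dimensional affine subspace, and hence converges in norm to $u_\infty$;*
- *the algorithm has $\limsup\|p_n-u_\infty\|>1-\kappa$.*

*Proof.* Use the construction above with $d_-=\rho_1=0$ and $d_+=1$. Suppose that $\sigma$ contains at least one, but only finitely many, $2$'s. Let $E$ be the span of $e_0$ and the finitely many vectors ever used as arm $2$, and let $P$ be the orthogonal projection onto $E$.

The definition of the cones gives $PK_n\subset K_n$ for every $n$. Hence $\psi\circ P\le\psi$, and every proximal map of $\psi$ sends $E$ into $E$. By Lemma 2.5, so do $\nabla g^\sigma$ and $\operatorname{prox}_{\zeta g^\sigma}$. The listed methods commute with translations, and $u_0\in E$, so their iterates remain in $E$.

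Suppose that $\operatorname{err}\le1-\kappa$ on all these problems. The derivation of (3.6) used the error bound only on such problems. For small $\eta$, it therefore gives $\operatorname{osc}>0$ on a problem whose word has infinitely many $2$'s. That problem has a unique minimizer, a contradiction. ∎

Next we consider fixed point problems. Baillon's theorem [1] states that, for a nonexpansive $T:H\to H$ with a fixed point, the means $s_n=\frac1{n+1}\sum_{k=0}^nT^ku_0$ converge weakly to a fixed point $s_\infty$. Let $R=\operatorname{dist}(u_0,\operatorname{Fix}T)$, and let $(h_n)$ be as in Lemma 2.6.

**Corollary 4.3.** *For every such $T$,*

$$\limsup_n\left\|\tfrac12(s_n+h_n)-s_\infty\right\|\le\tfrac12R .$$

*No algorithm using finitely many evaluations of $T$ per output guarantees a smaller constant, even for firmly nonexpansive $T$. In particular, no rule that adaptively chooses finite combinations of the iterates always converges in norm to $s_\infty$.*

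*Proof.* The means satisfy (U1) with $S=\operatorname{Fix}T$, so (3.7) applies. For the lower bound take $T=\operatorname{prox}_g$ with $g\in\mathcal G$. Then $s_\infty$ is the weak limit of the proximal point method, and Theorem 3.4 applies. ∎

## 5. An illustration

The problems in Section 3 are built against a given algorithm. The following example shows that a positive defect also occurs for a very simple problem. It uses the Volterra operator $Vu(s)=\int_0^su$ from [20, Example 5.2].

**Example 5.1.** Let $H=L^2[0,1]$, $C=\{u\ge0\}$, $A=V-V^*$ and $f(u,y)=\langle Au,y-u\rangle$. Writing $m(u)=\int_0^1u$, we have $Au=2Vu-m(u)$. The operator $A$ is skew and $\|A\|\le1$. A solution must satisfy $Au\ge0$, and $Au(0)=-m(u)$, so $S=\{0\}$. Method (1.1) reads

$$y_n=(u_n-\zeta Au_n)^+,\qquad u_{n+1}=(u_n-\zeta Ay_n)^+ .$$

We claim that $d>0$ for $u_0(s)=1-s$ and every $0<\zeta<1$.

If $y\ge0$ is nonzero and nonincreasing, then $-Ay$ is convex, nonincreasing, positive at $0$, and negative beyond the support of $y$. By induction, $u_n$ and $y_n$ are nonzero, continuous, convex and nonincreasing. Moreover, $y_n$ and $u_{n+1}$ vanish wherever $u_n$ does. Let $[0,\ell_n]$ be the support of $u_n$. Since $y_n\ge u_n$ to the left of the median of $u_n$, we have $m(y_n)\ge m(u_n)/2$.

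Suppose that $\ell_k\le\ell\le1$, and put $s_1=3\ell/4$ and $\xi=u_k(s_1)$. Convexity gives $u_k(\ell/2)-u_k(s_1)\ge\xi$. This difference does not decrease as long as $u_n(s_1)>0$. During that time $m(u_n)\ge\xi\ell/2$, and so

$$Ay_n(s_1)\ge m(y_n)/2\ge\xi\ell/8 .$$

Thus $u_n(s_1)$ reaches zero within $1+8/(\zeta\ell)$ steps. Applying this with $\ell=(3/4)^j$, $j\ge0$, shows that $\sum_n\ell_n^2<\infty$.

The projection identity for a cone and the skewness of $A$ give

$$\|u_n\|^2-\|u_{n+1}\|^2=\|u_n-u_{n+1}\|^2+2\zeta\langle Ay_n,u_{n+1}-y_n\rangle .$$

The compression of $A$ to $L^2[0,\ell_n]$ has norm at most $\ell_n$. Hence

$$\|y_n-u_n\|\le\ell_n\|u_n\|,\qquad \|y_n\|\le2\|u_n\|,\qquad \|u_{n+1}-u_n\|\le2\ell_n\|u_n\| .$$

The right side of the identity is therefore at most $16\ell_n^2\|u_n\|^2$ in absolute value. Since $\sum\ell_n^2<\infty$ and no $u_n$ vanishes, $\|u_n\|$ tends to a positive limit. The supports shrink to a point, so $u_n\rightharpoonup0$. This proves the claim.

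## 6. Conclusion

In an infinite-dimensional separable Hilbert space, strong convergence cannot always be obtained while keeping the limit of the extragradient method. With no prior information, the least worst-case displacement of the limit is the initial distance to the solution set, and Halpern's modification attains it. Bounds on the defect reduce this displacement to $\sqrt{d_+^2-d_-^2}$, and exact knowledge of the defect removes it. These statements are asymptotic and worst-case. They give no convergence rates, and Algorithm 1 may need to store many past iterates.
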